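\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Stationary distribution of node2vec random walks on household models without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schroeder and Stegehuis found the stationary distribution of the node2vec random walk on household models with vertex-transitive communities. We extend their formula to communities without symmetry. Take any universe graph with $n$ vertices, minimum degree $k$ and spectral gap $\lambda$, and attach well-connected communities to it in random orientations. We prove that the formula is asymptotically correct at all nodes simultaneously when $\min\{k,\lambda k^2\}\gg\log n$, and that this threshold is optimal. The error is governed by the effective resistances of the universe graph, and we identify its Gaussian fluctuations. We also give an exact closed form, which contains the symmetric case, and characterize the graphs on which it holds for all parameters.
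\end{abstract}

\noindent\textbf{Keywords:} node2vec, stationary distribution, household models, effective resistance

\section{Introduction}
The node2vec algorithm \cite{GL} learns an embedding of a network from random walks with one step of memory. The walker gives separate weights to stepping back, to closing a triangle and to moving on. When the last two weights agree, its stationary distribution is proportional to the degrees \cite{MM}. When they differ, formulas are available on few graphs.

The first such formula is due to Schroeder and Stegehuis \cite{SS}. They consider household models, in which each vertex of a universe graph is replaced by a community. If all communities are vertex-transitive, then the stationary probability of a node is proportional to the mean duration of a visit to its community. Their argument needs the symmetry to show that all edges between communities carry the same flux. An asymmetric community favors some of its exits, and these preferences can accumulate across the graph.

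In this paper we determine how much they accumulate. The universe graph and the communities are deterministic, and only the orientation of each community is random. Each community may be far from symmetric. Nevertheless, a natural extension of the formula of \cite{SS} holds at every node, with an error controlled by effective resistances. In terms of the minimum degree and the spectral gap, our condition for the error to vanish cannot be improved. We also turn the theorem of \cite{SS} into a closed form, valid under a much weaker hypothesis than symmetry.

\subsection{Notation}
All graphs are finite, simple and connected. A node $v$ has degree $d_v$ and lies in $T_v$ triangles, and an edge $\{u,v\}$ lies in $t_{uv}$ triangles. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on the walk parameters and on the constant $K$ or $\delta$ below. We write $\mu(f)=\sum_x\mu(x)f(x)$, and $J$ is the all-ones matrix.

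\subsection{Organization of the paper}
Section~\ref{sec:walk} recalls the walk. Section~\ref{sec:main} presents the model and the results. Section~\ref{sec:examples} works out examples and shows that the threshold is optimal. The theorems are proved in Section~\ref{sec:proof}.

\section{node2vec random walks}\label{sec:walk}
\begin{definition}(node2vec random walk)
Fix $\alpha,\beta,\gamma>0$. After a step from $u$ to $v$, the walk moves to a neighbor $w$ of $v$ with probability $\omega(u,v,w)/Z(u,v)$, where
\[
\omega(u,v,w)=\begin{cases}\alpha&\text{if }w=u,\\ \beta&\text{if }w\sim u,\\ \gamma&\text{otherwise,}\end{cases}
\qquad Z(u,v)=\alpha+(d_v-1)\gamma+(\beta-\gamma)t_{uv}.
\]
\end{definition}

This is an irreducible Markov chain on directed edges. Let $\bar\pi$ be its stationary distribution. The stationary distribution on nodes is $\pi(v)=\sum_{u\sim v}\bar\pi(u,v)$. The next lemma is a convenient form of the directed detailed balance condition of \cite{ABSS}.

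\begin{lemma}\label{lem:balance}
If positive numbers $q_v$ satisfy $q_vZ(u,v)=q_uZ(v,u)$ on every edge, then $\bar\pi(u,v)\propto q_vZ(u,v)$.
\end{lemma}
\begin{proof}
Since $\omega(u,v,w)=\omega(w,v,u)$, this measure sends to $(v,w)$ the mass $\sum_uq_v\omega(u,v,w)=q_vZ(w,v)=q_wZ(v,w)$.
\end{proof}

\section{Main results on household graphs}\label{sec:main}
We use the model of \cite{SS} without its symmetry assumption.

\begin{definition}(Household model)
Let the \emph{universe graph} $G'$ have vertices $1,\dots,n$, with $n\ge2$, and degrees $k_1,\dots,k_n$. The \emph{arms} of $i$ form the set $A_i=\{(i,j):j\sim i\}$, and the reverse of $x=(i,j)$ is $\bar x=(j,i)$. Let $H_i$ be any connected graph on $k_i$ nodes, and let $\sigma=(\sigma_i)$ be a family of bijections $\sigma_i:A_i\to V(H_i)$, called an \emph{orientation}. The household model $G$ is the disjoint union of the \emph{communities} $H_i$, together with the edges $\{\sigma x,\sigma\bar x\}$. A \emph{random orientation} has independent uniform $\sigma_i$.
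\end{definition}

No edge between communities lies in a triangle. The law of a visit to a community $H$ therefore depends only on $H$ and the entrance node $u$. Let $S_H(u,v)$ be the probability that the visit ends with an exit from $v$, and let $g_H(u,v)$ be the expected time it spends at $v$. Let $\tau^{(H)}$ be its total duration when $u$ is uniform. Put
\begin{equation}\label{eq:hat}
\hat g(v)=\sum_{u\in H}g_H(u,v)\quad(v\in H),\qquad
\hat\pi(v)=\frac{\hat g(v)}{\sum_{i=1}^n|H_i|\,\E[\tau^{(H_i)}]}.
\end{equation}
The probability distribution $\hat\pi$ depends on the communities alone. For vertex-transitive $H$ we have $\hat g(v)=\E[\tau^{(H)}]$, and the main theorem of \cite{SS} says that $\pi=\hat\pi$ when all communities are vertex-transitive.

We replace symmetry by the requirement that all exits are comparably likely.

\begin{definition}($K$-mixing community)
A community $H$ is \emph{$K$-mixing} if
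\begin{equation}\label{eq:mix}
K^{-1}\le |H|\,S_H(u,v)\le K\qquad\text{for all }u,v\in H.
\end{equation}
\end{definition}

For example, it suffices that any two nodes share a fixed fraction of the community as common neighbors (Lemma~\ref{lem:dense}).

Let $k=\min_ik_i$ and $N=\sum_ik_i$. For a function $h$ on $G'$, let $\cE(h)$ be the sum of $(h_i-h_j)^2$ over the edges. The effective resistances are $R_{ab}=\sup_h(h_a-h_b)^2/\cE(h)$, and $R=\max_{a,b}R_{ab}$. The spectral gap $\lambda$ is the largest number such that $\cE(h)\ge\lambda\sum_ik_ih_i^2$ whenever $\sum_ik_ih_i=0$. For such $h$, the average of $h$ over the neighbors of $a$ is within $\sqrt{\cE(h)/k}$ of $h_a$, and its square is at most $\cE(h)/(\lambda k^2)$. Together with $R_{ab}\ge1/k_a$ for $a\ne b$, this gives
\begin{equation}\label{eq:R}
1/k\le R\le16/\Lambda,\qquad\text{where }\Lambda=\min\{k,\lambda k^2\}.
\end{equation}

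\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\gamma>0$. Consider any universe graph, any $K$-mixing communities and a random orientation. Put
\[
\eps=\sqrt{R\log n}\,\Big(1+\sqrt{\frac{\log n}{\lambda k^2}}\Big).
\]
If $G'$ is vertex-transitive and all $H_i$ are isomorphic, one may instead put $\eps=\sqrt{R\log n}$. If $\eps\le c$, then with probability at least $1-n^{-10}$,
\[
\max_{v\in G}\Big|\frac{\pi(v)}{\hat\pi(v)}-1\Big|\le C\eps .
\]
In particular, the relative error is $O(\sqrt{\log n/\Lambda})$ at all nodes whenever $\Lambda/\log n\to\infty$.
\end{theorem}

Proposition~\ref{prop:sharp} shows that neither $k/\log n\to\infty$ nor $\lambda k^2/\log n\to\infty$ can be weakened in the last statement.

The next result identifies the leading error term. We measure the asymmetry of a community by
\[
\xi_H(v)=\sum_{u\in H}S_H(u,v)-1,\qquad s(H)^2=\frac1{|H|}\sum_{v\in H}\xi_H(v)^2,
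\]
and write $\xi(y)=\xi_{H_i}(\sigma y)$ for $y\in A_i$. Let $I_{ab}(y)$ be the current along $y$ in the unit electrical flow from $a$ to $b$ in $G'$.

\begin{theorem}\label{thm:clt}
Consider a sequence of randomly oriented household models with $K$-mixing communities, such that $\Lambda/\log^2n\to\infty$ and $kR\to\infty$. For any deterministic choice of $v\in H_a$ and $v'\in H_b$,
\[
\log\frac{\pi(v)}{\hat\pi(v)}-\log\frac{\pi(v')}{\hat\pi(v')}=-\sum_y\xi(y)I_{ab}(y)+o_{\PP}(\sqrt R).
\]
If moreover $\max_i|s(H_i)-s|\to0$ and $R_{ab}/R\to\varrho$, then this quantity divided by $\sqrt R$ converges in distribution to $\mathcal N(0,2s^2\varrho)$.
\end{theorem}

The errors thus have the increments of a Gaussian free field on the universe graph. Our last result is exact and involves no randomness.

\begin{theorem}\label{thm:exact}
Let $G$ be any connected graph with at least one edge. The formula
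\begin{equation}\label{eq:closed}
\pi(v)\ \propto\ d_v+\frac{2(\beta-\gamma)T_v}{\alpha+(d_v-1)\gamma}
\end{equation}
holds for all $\alpha,\beta,\gamma>0$ if and only if the three nodes of each triangle have equal degrees. In a household model with this property, the right side of \eqref{eq:closed} equals $\hat g(v)$, and $\pi=\hat\pi$ for every orientation.
\end{theorem}

Vertex-transitive communities are regular. Hence Theorem~\ref{thm:exact} contains the main theorem of \cite{SS}, and evaluates the expectations in it.

\paragraph{Relation to previous work.}
The closest work is \cite{SS}. Avena, Bet, Schroeder and Stegehuis \cite[Theorem 3.6]{ABSS} later obtained $\pi$ on regular graphs, which is another case of \eqref{eq:closed}. Neither paper covers household models with irregular communities. Stationary distributions of nonreversible random chains have been approximated on random digraphs \cite{CF} and for chains with randomly permuted rows or states \cite{BCS,Dub}. There the randomness also produces a rapidly mixing geometry. Here the geometry is prescribed and may mix slowly.

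Several ideas in the proof come from elsewhere. Watching the walk only when it changes community is the approach of \cite{SS}. Controlling fluctuations by the gradient of a Green function is standard in stochastic homogenization \cite{GO}. Sabot \cite{Sab} bounded invariant densities by energies of flows, using a time reversal property special to Dirichlet environments. Estimate \eqref{eq:foster} below is a weighted variant of Foster's theorem \cite{Fos}, and the normal limit uses a coupling of H\'ajek \cite{Haj}.

\section{Examples and Applications}\label{sec:examples}
We first describe the reduction used here and in the proofs. Record the arm $x\in A_i$ each time the walk enters $H_i$ at $\sigma x$. This gives an irreducible Markov chain on arms, with transition matrix
\[
Q(x,\bar y)=S(x,y):=S_{H_i}(\sigma x,\sigma y),\qquad x,y\in A_i.
\]
Let $\mu$ be its invariant measure of total mass $N$. It is proportional to the restriction of $\bar\pi$ to the directed edges between communities. For a probability vector $p$ on $H_i$, set
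\[
W_i(p)=\sum_{x\in A_i}\mu(x)p(\sigma x),\qquad W_i=\frac1{k_i}\sum_{x\in A_i}\mu(x).
\]
For $v\in H_i$, let $p_v=g_{H_i}(\cdot,v)/\hat g(v)$ and $p'_v=S_{H_i}(\cdot,v)/(1+\xi_{H_i}(v))$. Splitting the trajectory into visits, and using $\mu Q=\mu$, gives
\begin{equation}\label{eq:rep}
\pi(v)\propto\hat g(v)W_i(p_v),\qquad \mu(\bar y)=(1+\xi(y))W_i(p'_{\sigma y})\qquad(v\in H_i,\ y\in A_i).
\end{equation}

Each time the walk is at $v$, it leaves the community with probability $\asymp1/d_v$. So $S_H(u,v)\asymp g_H(u,v)/d_v$. Since $g_H(v,v)\ge1$, a $K$-mixing community has $d_v\asymp|H|$ and $g_H\asymp1$. In particular, all entries of $p_v$ and $p'_v$ are at most $C/|H|$.

\subsection{Rings and cliques}
In a ring community on at least seven nodes, where each node is joined to its four nearest neighbors, we have $d_v=5$ and $T_v=3$. Theorem~\ref{thm:exact} gives
\[
\E[\tau^{(H)}]=\frac{5\alpha+6\beta+14\gamma}{\alpha+4\gamma}.
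\]
No closed form was found for this case in \cite[Section 4.2]{SS}.

Next, attach $\ell_v$ leaves to each node $v$ of an $m$-clique, $m\ge2$. Lemma~\ref{lem:balance} applies with $q_v=1/(\alpha+(m-2)\beta+\ell_v\gamma)$, since $q$ can be chosen freely at each leaf. Up to normalization, $\bar\pi$ equals $1$ on the clique edges and $q_v(\alpha+(m-2+\ell_v)\gamma)$ on the pendant edges at $v$. This is the extension to larger cliques anticipated in \cite[Section 4.5]{SS}.

\subsection{Dense communities}
Call $H$ \emph{$\delta$-dense} if any two nodes, equal or not, have at least $\delta|H|$ common neighbors in $H$.

\begin{lemma}\label{lem:dense}
A $\delta$-dense community $H$ is $K$-mixing, with $K$ independent of $m=|H|$. Moreover, for every vector $\nu$ on $H$ with average $\bar\nu$,
\[
(\nu S_H)(v)=\bar\nu\,(1+\xi_H(v))+O(\|\nu\|_\infty/m),\qquad
\frac{(\nu g_H)(v)}{\hat g(v)}=\bar\nu+O(\|\nu\|_\infty/m).
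\]
\end{lemma}
\begin{proof}
Each available step has probability $\asymp1/m$, so a visit has mean duration $\asymp m$. From any state, the walk is at $v$ one step later with probability at most $C/m$. It is at $v$ two steps later, without having left, with probability at least $c/m$. Hence $g_H\asymp1$ and $S_H\asymp1/m$.

Likewise, after three steps the walk is on any given directed edge of $H$ with probability at least $c/m^2$. Two walks entering at $u$ and $u'$ can therefore be coupled to merge with probability at least $c$ in each block of three steps. One of them exits before they merge with probability $O(1/m)$. For $v\ne u,u'$, the expected time at $v$ before a merger or an exit is $O(1/m)$. Thus $g_H(u,v)-g_H(u',v)=O(1/m)$ and $S_H(u,v)-S_H(u',v)=O(1/m^2)$. Summing over $u$ against $\nu(u)-\bar\nu$ finishes the proof.
\end{proof}

The \emph{split community} on $m$ nodes consists of a clique on $\lceil m/2\rceil$ nodes, an independent set on the others, and all edges between the two parts. It is $\frac13$-dense for large $m$. Attach a leaf to each node, and apply Lemma~\ref{lem:balance} with $q_v=1/Z(u,v)$, where $u$ is in the part opposite to $v$. The weights of the pendant edges form an invariant vector of $S_H$. As $m\to\infty$, they tend to $2\gamma/(\beta+\gamma)$ on the clique and to $\gamma/\beta$ elsewhere. By Lemma~\ref{lem:dense},
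\begin{equation}\label{eq:split}
\xi_H(v)\longrightarrow\pm\frac{\beta-\gamma}{3\beta+\gamma},
\end{equation}
with the plus sign on the clique. So the asymmetry stays of order one whenever $\beta\ne\gamma$.

\subsection{Spatial universe graphs}
Let $G'$ be the Cartesian product of an $m$-clique with the torus $(\mathbb Z/\ell\mathbb Z)^d$, $d\ge3$, and use split communities. Resistances in the torus are bounded. Spreading a flow over its $m$ copies shows that $R\le C_d/k$. The vertex-transitive case of Theorem~\ref{thm:main} then gives $\pi/\hat\pi\to1$ uniformly as soon as $k\gg\log n$. The spectral gap may be as small as $e^{-o(k)}$.

\subsection{Optimality of the threshold}
\begin{proposition}\label{prop:sharp}
Let $\beta\ne\gamma$ and $B>0$. There are two sequences of universe graphs with $\Lambda\ge B\log n$, one with $k/\log n\to\infty$ and one with $\lambda k^2/\log n\to\infty$, and there is $\eta>0$, such that the following holds. With randomly oriented split communities, $\max_v|\pi(v)/\hat\pi(v)-1|>\eta$ with probability tending to one.
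\end{proposition}
\begin{proof}
Suppose the error is at most $\eta$, with $\eta$ small. We have $\|\mu\|_\infty\le K\max_iW_i$ and $\sum_ik_iW_i=N$. So \eqref{eq:rep} and Lemma~\ref{lem:dense} give $W_i=1+O(\eta+1/k)$, and then $\mu(\bar y)=1+\xi(y)+O(\eta+1/k)$. The stationary flux across a cut is the same in both directions. If $Y$ is the set of arms leaving a set of vertices of $G'$, it follows that
\begin{equation}\label{eq:cut}
\Big|\sum_{y\in Y}(\xi(y)-\xi(\bar y))\Big|\le C(\eta+1/k)|Y|.
\end{equation}

Let $X$ be an $m$-regular graph on $\ell\to\infty$ vertices with spectral gap at least $1/2$, where $m\sim B'\log\ell$ and $B'$ is a large constant. A random regular graph will do.

For the first sequence, replace each vertex of $X$ by an $\ell$-clique, and attach its $m$ edges to distinct vertices. Then $n=\ell^2$ and $k=\ell-1$. If $h'$ is the function of clique averages of $h$, then $\sum_i(h_i-h'_i)^2\le\cE(h)/\ell$, and $h'$ has energy at most $C\cE(h)$ on $X$. The spectral gap of $X$ now yields $\lambda k^2\ge cm$.

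Take an independent set of at least $\ell/(m+1)$ vertices of $X$, and consider the cuts around the corresponding cliques. All arms in these cuts belong to distinct communities. By \eqref{eq:split}, each sum in \eqref{eq:cut} is, up to $o(m)$, a fixed nonzero multiple of a sum of $2m$ independent, asymptotically fair signs. For small $\eta=\eta(B')$, each cut therefore violates \eqref{eq:cut} with probability at least $e^{-C\eta^2m-o(m)}\ge\ell^{-1/2}$. These events are independent, so one of them occurs with probability tending to one.

For the second sequence, take $G'=X$ and the cuts around at least $\ell/(m^2+1)$ single vertices at mutual distance at least three. Now $\sum_{y\in Y}\xi(y)=0$ and all the $\xi(\bar y)$ are independent, so the same argument applies.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}
\subsection{The exact formula}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
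Suppose that each triangle has equal degrees, and let $q_v=1/(\alpha+(d_v-1)\gamma)$. Then $q_vZ(u,v)=1+(\beta-\gamma)t_{uv}q_v$ is symmetric in $u,v$. Apply Lemma~\ref{lem:balance} and sum over $u$, using $\sum_ut_{uv}=2T_v$, to get \eqref{eq:closed}. In a household model, this invariant measure gives mass $1$ to each directed edge between communities. Splitting the trajectory into visits shows that its mass at $v$ is $\hat g(v)$.

Conversely, assume \eqref{eq:closed} and take $\alpha=\gamma=1$, $\beta=1+z$, with $z\to0$. Scale $\bar\pi$ so that $\pi(v)=d_v+2zT_v/d_v$. Put $\phi(u,v)=\bar\pi(u,v)/(d_v+zt_{uv})$ and $\Phi_v=\sum_u\phi(u,v)$. The stationary distribution is differentiable in $z$, so $\phi(u,v)=1/d_v+O(z)$. From $\pi(v)=d_v\Phi_v+z\sum_ut_{uv}\phi(u,v)$ we obtain $\Phi_v=1+O(z^2)$. Stationarity then gives
\[
\bar\pi(v,w)=\Phi_v+z\sum_{u\sim v,\,u\sim w}\phi(u,v)=1+\frac{zt_{vw}}{d_v}+O(z^2).
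\]
Sum over $v$ and compare with $\pi(w)$. This shows $\sum_{v\sim w}t_{vw}(1/d_v-1/d_w)=0$ for all $w$. Multiplying by $1/d_w$ and summing over $w$ yields $\sum_{v\sim w}t_{vw}(1/d_v-1/d_w)^2=0$, where the sum now runs over all edges.
\end{proof}

The proof of Theorem~\ref{thm:main} has three steps. As long as all $W_i$ are near $1$, an energy estimate shows that they are concentrated. Integration by parts then bounds their means. Finally, we switch on the asymmetry continuously, to show that the $W_i$ do stay near $1$.

From now on we assume $R\log n\le c$ for a small $c$. By \eqref{eq:R}, $k$ and $n$ are then large. In Sections~\ref{sec:swap}--\ref{sec:mean}, the $S_{H_i}$ may be any stochastic matrices satisfying \eqref{eq:mix}.

\subsection{The effect of a swap}\label{sec:swap}
By stationarity and \eqref{eq:mix},
\begin{equation}\label{eq:mu}
W_i/K\le\mu(\bar y)\le KW_i\qquad(y\in A_i).
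\end{equation}
Call $\sigma$ \emph{good} if $\max_i|W_i-1|\le3/4$. In that case $\mu\asymp1$. A \emph{test function} is a function $f$ supported on one set $A_a$, with $|f|\le C/k_a$. Given $f$, let $h$ solve
\begin{equation}\label{eq:poisson}
(I-Q)h=f-\mu(f)/N.
\end{equation}
Let $h_i$ be the average of $h$ on $A_i$, and let $\cE(h)$ denote the energy of $i\mapsto h_i$. Put
\[
D_i=\sum_{x\in A_i}\big[(h(x)-h_i)^2+(h(\bar x)-h_i)^2\big],\quad D=\sum_iD_i,\quad e_i=\max_{x\in A_i}|h(x)-h_i|.
\]

\begin{lemma}\label{lem:energy}
If $\sigma$ is good, then $\cE(h)\le2D\le CR$, $\sum_ie_i^2\le CR/k$, and $\max h-\min h\le CR$.
\end{lemma}
\begin{proof}
For $x=(i,j)$, write $h_j-h_i=(h(\bar x)-h_i)-(h(\bar x)-h_j)$. This gives $\cE(h)\le2D$, and hence $|h_i-h_j|\le\sqrt{2RD}$ for all pairs $i,j$. Invariance of $\mu$ and \eqref{eq:mix} give
\[
\mu\big(h\,(I-Q)h\big)=\frac12\sum_i\sum_{x,y\in A_i}\mu(x)S(x,y)(h(x)-h(\bar y))^2\ge cD.
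\]
Add a constant to $h$ so that $h_a=0$. The left side equals $\mu(fh)-\mu(f)\mu(h)/N$. By Cauchy--Schwarz and \eqref{eq:R}, this is at most
\[
C\sqrt{D/k_a}+C\sqrt{D/N}+C\sqrt{RD}\le C\sqrt{RD}.
\]
Thus $D\le CR$. Comparing \eqref{eq:poisson} at two arms of $A_i$ gives $e_i\le C\one_{i=a}/k+C\sqrt{D_i/k}$. The remaining claims follow, as $1/k\le R$.
\end{proof}

For $y,y'\in A_i$, the \emph{swap} $(yy')$ exchanges $\sigma y$ and $\sigma y'$. For a function $F$ of the orientation, define
\[
\nabla_{yy'}F=F(\sigma\circ(yy'))-F(\sigma),\qquad \partial_yF=\frac1{k_i}\sum_{y'\in A_i}|\nabla_{yy'}F|.
\]

\begin{lemma}\label{lem:swap}
Let $\sigma$ be good and let $f$ be a fixed test function. For $y,y'\in A_i$ and every real $z$,
\begin{equation}\label{eq:swap}
|\nabla_{yy'}\mu(f)|\le C\Big(|h(\bar y)-z|+|h(\bar y')-z|+\frac1{k_i}\sum_{x\in A_i}|h(\bar x)-z|\Big).
\end{equation}
\end{lemma}
\begin{proof}
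Let $\mu',Q',S',W'$ denote the objects after the swap. By \eqref{eq:poisson},
\[
\mu'(f)-\mu(f)=\mu'(Q'-Q)h=\sum_{x,x'\in A_i}\mu'(x)(S'-S)(x,x')\,(h(\bar x')-z).
\]
The matrix $S'-S$ vanishes outside the rows and columns $y,y'$, and its entries are $O(1/k_i)$. This proves \eqref{eq:swap} with an extra factor $\|\mu'\|_\infty\le K\max_aW'_a$. Taking $f=\one_{A_a}/k_a$ and using Lemma~\ref{lem:energy}, we get $\max_aW'_a\le2+CR\max_aW'_a$. As $R$ is small, $\|\mu'\|_\infty\le4K$.
\end{proof}

\subsection{Concentration}
Call $F$ \emph{smooth} if, at every $\sigma$ and for every family $\mathcal M$ of disjoint swaps,
\begin{equation}\label{eq:smooth}
\max_{(yy')}|\nabla_{yy'}F|\le CR,\qquad\sum_{(yy')\in\mathcal M}(\nabla_{yy'}F)^2\le CR.
\end{equation}
Averaging over uniform maximum matchings of the sets $A_i$ shows that a smooth $F$ also satisfies $\sum_y(\partial_yF)^2\le CR$.

To restrict to good orientations, we use the soft maximum
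\[
\Psi=R\log\sum_i2\cosh\frac{W_i-1}R,\qquad 0\le\Psi-\max_i|W_i-1|\le R\log(2n),
\]
and the cutoff $\chi=\min\{1,(2-4\Psi)_+\}$.

\begin{lemma}\label{lem:smooth}
The functions $\min\{\Psi,\frac12\}$, $\chi$ and $\chi\cdot(W_i(p)-1)$ are smooth, for every probability vector $p\le C/k_i$ on $H_i$.
\end{lemma}
\begin{proof}
First let $\Psi(\sigma)\le3/4$, so that $\sigma$ is good. By Lemma~\ref{lem:energy} and \eqref{eq:swap}, with $z=h_j$ for swaps in $A_j$, the function $\mu(f)$ satisfies \eqref{eq:smooth} at $\sigma$. The same holds for $W_i(p)$. Indeed, its test function changes only under swaps in $A_i$, and each of these contributes a further $O(1/k_i)$.

A swap changes each $W_i/R$ by $O(1)$. The mean value theorem therefore gives $|\nabla_{yy'}\Psi|\le C\sum_i\nu_i|\nabla_{yy'}W_i|$, where $\nu$ is the probability vector proportional to $\cosh((W_i-1)/R)$ at $\sigma$. By Jensen's inequality, $\Psi$ satisfies \eqref{eq:smooth} at $\sigma$. Lipschitz functions and products of bounded factors inherit this property.

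Now let $\Psi(\sigma)>3/4$. By the first case, $\Psi>1/2$ after any swap. So all differences of the three functions vanish at $\sigma$.
\end{proof}

\begin{lemma}\label{lem:conc}
If $F$ is smooth, then $\PP(|F-\E F|>t)\le Ce^{-ct^2/R}$ for all $t>0$.
\end{lemma}
\begin{proof}
We use the following standard fact \cite[Section 5.2]{BLM}. Let $\zeta$ be a function on $\{0,1\}^m$ whose squared changes under the $m$ coordinate flips sum to at most $v$ at every point. Then $\PP(|\zeta-\E\zeta|>t)\le2e^{-ct^2/v}$ under the uniform measure.

Let $\iota$ be a fixed product of $m$ disjoint swaps. Applying a uniform subset of these swaps to $\sigma$ preserves its law, and applying $\iota$ afterwards complements the subset. Condition on the original $\sigma$ and use the fact above, for the subset and for its complement. We obtain $\PP(|F(\sigma\circ\iota)-F(\sigma)|>t)\le4e^{-ct^2/R}$.

An independent copy of $\sigma$ can be written as $\sigma'=\sigma\circ\iota_1\circ\iota_2$, with $(\iota_1,\iota_2)$ independent of $\sigma$, because every permutation is a product of two involutions. So $F(\sigma)-F(\sigma')$ satisfies a tail bound of the same form. By Jensen's inequality, its absolute moments dominate those of $F-\E F$.
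\end{proof}

\subsection{The mean}\label{sec:mean}
On $A_i$, the averaged matrix has the form $\E S=r_iI+(1-r_i)J/k_i$, with $|r_i|\le K/k_i$. Let $\Xi=S-\E S$. It is block diagonal, with zero row sums, column sums $\xi(y)$, and entries $O(1/k_i)$. For a function $\varphi$ on arms and $y\in A_i$, put
\[
\varphi^*(y)=|\varphi(y)|+\frac1{k_i}\sum_{y'\in A_i}|\varphi(y')|.
\]

\begin{lemma}\label{lem:ibp}
Let $F$ be any function of $\sigma$, and let $x\in A_i$.
\begin{enumerate}
\item[(a)] If $\zeta$ is a centered function of $\sigma x$, then $|\E[F\zeta]|\le\|\zeta\|_\infty\,\E[\partial_xF]$.
\item[(b)] For deterministic $\varphi$, we have $|\E[F\cdot(\Xi\varphi)(x)]|\le\frac C{k_i}\sum_{y\in A_i}\varphi^*(y)\,\E[\partial_yF]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma'=\sigma\circ(xx')$ with $x'$ uniform in $A_i$. Then $\sigma'$ is uniform and $\E[\zeta(\sigma')\mid\sigma]=0$. Hence $\E[F\zeta]=\E[(F(\sigma')-F(\sigma))\zeta(\sigma')]$, which proves (a).

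For $y\ne x$, the function $\Xi(x,y)+\Xi(x,x)/(k_i-1)$ averages to zero when $y$ is swapped with a uniform $y'\ne x$. By the same argument, the expectation of its product with $F$ is at most $C\,\E[\partial_yF]/k_i$ in absolute value. What remains of $(\Xi\varphi)(x)$ is $\Xi(x,x)$ times a number of size at most $2\varphi^*(x)$. Apply (a) to this term.
\end{proof}

Give the edges of $G'$ the conductances
\[
\kappa_{ij}=\frac{(1-r_i)(1-r_j)}{1-r_ir_j}=1+O(1/k),
\]
and let $(LU)_i=\sum_{j\sim i}\kappa_{ij}(U_i-U_j)$. Fix a vertex $a$, and define $U$ and $\varphi=\varphi_a$ by
\[
(LU)_i=\one_{i=a}-\frac{k_i}N,\qquad\sum_ik_iU_i=0,\qquad\varphi(i,j)=\frac{1-r_j}{1-r_ir_j}(U_j-U_i).
\]
Since $U^TLU=U_a\le\sqrt{R\,\cE(U)}$, we have
\begin{equation}\label{eq:phi}
\textstyle\sum_y\varphi(y)^2\le CR,\qquad\|U\|_\infty+\|\varphi\|_\infty\le CR.
\end{equation}
Set $h^\circ(\bar y)=U_i+\varphi(y)$ for $y\in A_i$. Then $h^\circ(x)=U_i+r_i\varphi(x)$ for $x\in A_i$, and so $(I-\E Q)h^\circ=\one_{A_a}/k_a-1/N$. Integrating against $\mu=\mu Q$ gives the exact identity
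\begin{equation}\label{eq:identity}
W_a-1=\sum_x\mu(x)\,(\Xi\varphi)(x).
\end{equation}
The next lemma bounds the sum produced by applying Lemma~\ref{lem:ibp}(b) to \eqref{eq:identity}. This is where the scale $\lambda k^2$ enters.

\begin{lemma}\label{lem:bias}
If $\sigma$ is good, then $\partial_y\mu(x)\le CR$ for all $x,y\in A_i$ and all $i$, and
\[
\sum_i\frac1{k_i}\sum_{x,y\in A_i}\varphi^*(y)\,\partial_y\mu(x)\le C\cB,\qquad\text{where }\cB=R\log n+\frac{\sqrt R\,\log n}{k\sqrt\lambda}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: estimates on $U$.} Put $\rho_i=|U_i|+1/N$. We claim that
\begin{equation}\label{eq:rho}
\sum_ik_i\rho_i\le\frac{C\log n}\lambda,\qquad\sum_{i\sim j}\frac{(U_i-U_j)^2}{\rho_i+\rho_j}\le C\log n,\qquad\|L\rho\|_1\le4.
\end{equation}
Let $P_t$ be the semigroup with jump rates $\kappa_{ij}/k_i$. It is reversible for $k_i/N$ and has gap at least $\lambda/2$. We have $k_iU_i=\int_0^\infty(P_t(a,i)-k_i/N)\,dt$, and the integrand has $\ell^1$ norm at most $\min\{2,\sqrt Ne^{-\lambda t/2}\}$. As $N\le n^2$, the first bound follows.

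For the second, pair $LU$ with the function $\operatorname{sgn}(U_i)\log(1+N|U_i|)$, which is $O(\log n)$. The derivative of $z\mapsto\operatorname{sgn}(z)\log(1+N|z|)$ is at least $1/(\rho_i+\rho_j)$ between $U_i$ and $U_j$. For the third, note that $L\rho\le|LU|$ pointwise and that $L\rho$ sums to zero.

\emph{Step 2: a weighted Foster estimate.} Let $P(i,j)=\kappa_{ij}/\sum_l\kappa_{il}$ and $M=PL^+P^T$, where $L^+$ is the pseudoinverse. Define
\[
R'_{ij}=M_{ii}+M_{jj}-2M_{ij},\qquad\theta_i=\sum_{j\sim i}\kappa_{ij}R'_{ij}.
\]
By Cauchy--Schwarz, $((Ph)_i-(Ph)_j)^2\le CR'_{ij}\cE(h)$ for every function $h$ on $G'$. Also $\sum_j(h_j-(Ph)_j)^2\le C\cE(h)/k$. Hence
\begin{equation}\label{eq:local}
\sum_{j\sim i}(h_j-(Ph)_i)^2\le C(\theta_i+1/k)\,\cE(h).
\end{equation}
Let $m_i=M_{ii}$. This is the supremum of $((Ph)_i-\frac1n\sum_jh_j)^2/h^TLh$, so $0\le m_i\le CR$. Rearranging the definition of $\theta_i$ gives $\theta_i=2(LM)_{ii}-(Lm)_i$. Since $LP=P^TL$, we have $LM=P^T(I-J/n)P^T$. Thus $(LM)_{ii}\le P^2(i,i)\le C/k$. By \eqref{eq:rho} and the symmetry of $L$,
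\begin{equation}\label{eq:foster}
\sum_i\rho_i\Big(\theta_i+\frac1k\Big)\le\frac Ck\sum_i\rho_i+\|m\|_\infty\|L\rho\|_1\le C\Big(\frac{\log n}{\lambda k^2}+R\Big).
\end{equation}

\emph{Step 3: the sum.} For $x=(i,j)$ we have $\mu(x)=\mu(f)$, where $f=S(\cdot,\bar x)$ is a test function on $A_j$. Swaps in $A_i$ do not change $f$. Let $h$ solve \eqref{eq:poisson}, and apply \eqref{eq:swap} with $z=(Ph)_i$. The arms $\bar y$, $y\in A_i$, belong to distinct communities. So Lemma~\ref{lem:energy} and \eqref{eq:local} give
\[
\partial_y\mu(x)\le CR,\qquad\sum_{y\in A_i}(\partial_y\mu(x))^2\le C\sum_{l\sim i}\big(e_l^2+(h_l-z)^2\big)\le CR(\theta_i+1/k).
\]
Call $(i,j)$ \emph{steep} if $\rho_j>2\rho_i$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the restriction to the steep arms. On a steep arm, $|U_i-U_j|\ge(\rho_i+\rho_j)/3$. On any other arm, $\rho_i+\rho_j\le3\rho_i$. Therefore \eqref{eq:rho} implies
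\[
\sum_y|\varphi'(y)|\le C\log n,\qquad\sum_i\frac1{\rho_i}\sum_{y\in A_i}\varphi''(y)^2\le C\log n.
\]
The operation $*$ is subadditive, and at most doubles the $\ell^1$ and $\ell^2$ norms on each $A_i$. So $\varphi'$ contributes at most $CR\log n$ to the sum in the lemma. By Cauchy--Schwarz, first in $y$ and then in $i$, the contribution of $\varphi''$ is at most
\[
C\Big(R\log n\sum_i\rho_i(\theta_i+1/k)\Big)^{1/2}.
\]
By \eqref{eq:foster}, this is at most $C\cB$.
\end{proof}

\begin{lemma}\label{lem:mean}
Suppose that $\PP(\chi\ne1)\le n^{-20}$. With $\eps$ as in Theorem~\ref{thm:main}, every probability vector $p\le C/k_a$ on $H_a$ satisfies
\[
\PP(|W_a(p)-1|>C\eps)\le2n^{-20}.
\]
\end{lemma}
\begin{proof}
We first show $|\E[\chi(W_a-1)]|\le C\eps$. In the vertex-transitive case, this expectation does not depend on $a$. Since $\sum_a(W_a-1)=0$, it vanishes.

In general, multiply \eqref{eq:identity} by $\chi$ and apply Lemma~\ref{lem:ibp}(b) with $F=\chi\mu(x)$. For swaps at the community of $x$,
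\begin{equation}\label{eq:product}
|\nabla_{yy'}(\chi\mu(x))|\le\chi\,|\nabla_{yy'}\mu(x)|+C|\nabla_{yy'}\chi|,
\end{equation}
because both orientations are good whenever $\nabla_{yy'}\chi\ne0$. Also $\E|\nabla_{yy'}\chi|\le2n^{-20}$. Lemma~\ref{lem:bias} now bounds the expectation by $C\cB+CNn^{-20}\le C\eps$.

Next, $W_a(p)-W_a=\sum_{x\in A_a}\mu(x)\zeta_x$, where $\zeta_x=p(\sigma x)-1/k_a$ is centered and $O(1/k_a)$. The right side of \eqref{eq:product} is at most $CR$. So Lemma~\ref{lem:ibp}(a) gives $|\E[\chi(W_a(p)-W_a)]|\le CR$. Thus the smooth function $\chi(W_a(p)-1)$ has mean $O(\eps)$. Lemma~\ref{lem:conc} completes the proof.
\end{proof}

\subsection{Switching on the asymmetry}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\in[0,1]$, replace $S$ by $\E S+t\,\Xi$. These matrices are stochastic and satisfy \eqref{eq:mix}, so the preceding lemmas hold with constants independent of $t$. Let $\psi(t)=\E[\min\{\Psi,\frac12\}]$ in this model. The function $\psi$ is continuous, since each of the finitely many orientations gives an irreducible chain. At $t=0$ the chain is doubly stochastic. Hence $\mu\equiv1$ and $\psi(0)=R\log(2n)<1/16$.

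Suppose that $\psi(t)\le1/8$. By Lemmas~\ref{lem:smooth} and~\ref{lem:conc},
\[
\PP(\chi\ne1)=\PP(\Psi>1/4)\le Ce^{-c/R}\le n^{-20}.
\]
Lemma~\ref{lem:mean} and a union bound over $a$ then give
\[
\psi(t)\le C\eps+R\log(2n)+2n^{-19}<1/16,
\]
provided that $\eps$ is small. So $\psi$ takes no value in $[1/16,1/8]$, and continuity forces $\psi(1)<1/16$.

Consequently, Lemma~\ref{lem:mean} applies to the original model. Use it for the $2N$ vectors $p_v$ and $p'_v$. With probability at least $1-n^{-10}$,
\begin{equation}\label{eq:event}
\chi=1,\qquad|W_i(p_v)-1|+|W_i(p'_v)-1|\le C\eps\quad\text{for all }i\text{ and all }v\in H_i.
\end{equation}
The theorem follows by normalizing the first formula in \eqref{eq:rep}.
\end{proof}

\subsection{Fluctuations}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By \eqref{eq:R}, the assumptions give $\eps\to0$, $\cB=o(\sqrt R)$ and $1/k=o(R)$. Write $\mu(x)=1+\xi(\bar x)+\Delta(x)$. On the event \eqref{eq:event}, formula \eqref{eq:rep} gives $|\Delta(x)|\le C\eps$ for all $x$. Identity \eqref{eq:identity} becomes
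\[
W_a-1=\Gamma_a+\Gamma'+\sum_x\Delta(x)(\Xi\varphi)(x),
\]
where
\[
\Gamma_a=\sum_y\xi(y)\varphi_a(y),\qquad\Gamma'=\sum_x\xi(\bar x)(\Xi\varphi)(x).
\]
Conditioning on $\sigma x$ and using the variance formula for sampling without replacement, we get $\E[(\Xi\varphi)(x)^2]\le Ck_i^{-2}\sum_{y\in A_i}\varphi(y)^2$ for $x\in A_i$. The term of $\Gamma'$ indexed by $(i,j)$ is a product of centered functions of $\sigma_i$ and $\sigma_j$. Terms from different edges are therefore orthogonal, and $\E[\Gamma'^2]\le CR/k$.

Let $F=\chi(W_a-1)-\Gamma_a$. It is smooth by \eqref{eq:phi}, and $|F|\le CN$. Apply Lemma~\ref{lem:ibp}(b) to $F\chi\Delta(x)$ and use the product rule. Swaps at the community of $x$ leave $\xi(\bar x)$ unchanged. So by \eqref{eq:product} and Lemma~\ref{lem:bias}, the differences falling on $\chi\Delta(x)$ contribute at most $C\cB\,\E|F|$. Those falling on $F$ contribute at most
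\[
C\eps\sum_y\varphi^*(y)\,\E[\partial_yF]\le C\eps R.
\]
In both bounds, failure of \eqref{eq:event} before or after a swap adds $O(N^2n^{-10})=o(R)$. Hence
\[
\E[F^2]=\E[F\Gamma']+\sum_x\E[F\chi\Delta(x)(\Xi\varphi)(x)]+o(R)\le C\big(\sqrt{R/k}+\cB\big)\sqrt{\E[F^2]}+o(R).
\]
It follows that $\E[F^2]=o(R)$.

Now let $F=\chi(W_a(p_v)-W_a)$, which is also smooth, and let $\zeta_x=p_v(\sigma x)-1/k_a$. Then $F=\chi\sum_{x\in A_a}(\xi(\bar x)+\Delta(x))\zeta_x$. By independence, $\sum_x\xi(\bar x)\zeta_x$ has second moment $O(1/k)$. Applying Lemma~\ref{lem:ibp}(a) to $F\chi\Delta(x)$ in the same way gives
\[
\E[F^2]\le C(k^{-1/2}+R)\sqrt{\E[F^2]}+C\eps R+o(R).
\]
Again $\E[F^2]=o(R)$. Altogether, $W_a(p_v)=1+\Gamma_a+o_\PP(\sqrt R)$, where $\E[\Gamma_a^2]\le CR$.

By \eqref{eq:rep}, the difference of logarithms in the theorem is thus $\Gamma_a-\Gamma_b+o_\PP(\sqrt R)$. Compare the potentials of the unit flows from $a$ to $b$ for the conductances $\kappa_{ij}=1+O(1/k)$ and $1$. Pairing their equations with their difference shows that $\|\varphi_a-\varphi_b+I_{ab}\|_2\le C\sqrt R/k$. This proves the first assertion.

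For the second, subtract from $I_{ab}$ its average on each $A_i$, and call the result $\tilde I$. This leaves $\sum_y\xi(y)I_{ab}(y)$ unchanged. Kirchhoff's law gives $\sum_y\tilde I(y)^2=2R_{ab}+O(1/k)$, and $\|\tilde I\|_\infty\le2R=o(\sqrt R)$.

Following \cite{Haj}, sort the nodes of $H_i$ by $\xi_{H_i}$, and generate $\sigma_i$ from the ranks of independent uniform variables $V_y\in(0,1)$. Let $\xi'(y)$ be the value of $\xi_{H_i}$ at node number $\lceil k_iV_y\rceil$. The $\xi'(y)$ are independent, bounded and centered, with variances $s(H_i)^2$. For each $l$, the expected number of arms for which exactly one of the two node numbers is at most $l$ equals $\E|\mathrm{Bin}(k_i,l/k_i)-l|\le\sqrt{k_i}$. Summing over the increments of $\xi_{H_i}$ yields $\E[(\xi(y)-\xi'(y))^2]\le Ck^{-1/2}$.

The differences $\xi(y)-\xi'(y)$ are centered, independent between communities, and exchangeable within each $A_i$, where $\tilde I$ sums to zero. Hence $\sum_y(\xi(y)-\xi'(y))\tilde I(y)$ has second moment $O(Rk^{-1/2})$. Lindeberg's theorem applied to $\sum_y\xi'(y)\tilde I(y)$ finishes the proof.
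\end{proof}

\section{Conclusion and discussion}
The household formula does not require symmetric communities. It is exact when each triangle has equal degrees. For randomly oriented $K$-mixing communities, it is asymptotically correct at every node of every household model with $\min\{k,\lambda k^2\}\gg\log n$, and this threshold is optimal.

Theorem~\ref{thm:main} concerns large, well-connected households, and makes no claim about small or sparse asymmetric ones. The threshold is optimal over all universe graphs, but individual graphs can do better, as the vertex-transitive case shows. We have not determined whether $R\log n\to0$ alone suffices in general. That would require a bound on the mean in Lemma~\ref{lem:mean} that uses neither the spectral gap nor transitivity.

\begin{thebibliography}{99}
\bibitem{ABSS} L.~Avena, G.~Bet, L.~Schroeder and C.~Stegehuis. node2vec or triangle-biased random walks: stationarity, regularity \& recurrence. arXiv:2604.13681, 2026.
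\bibitem{BCS} C.~Bordenave, P.~Caputo and J.~Salez. Cutoff at the ``entropic time'' for sparse Markov chains. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CF} C.~Cooper and A.~Frieze. Stationary distribution and cover time of random walks on random digraphs. \emph{J. Combin. Theory Ser. B} 102, 2012.
\bibitem{Dub} B.~Dubail. Cutoff for mixtures of permuted Markov chains: general case. arXiv:2402.03415, 2024.
\bibitem{Fos} R.~M.~Foster. The average impedance of an electrical network. In \emph{Reissner Anniversary Volume}, 1949.
\bibitem{GO} A.~Gloria and F.~Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.} 39, 2011.
\bibitem{GL} A.~Grover and J.~Leskovec. node2vec: Scalable feature learning for networks. In \emph{Proc. KDD}, 2016.
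\bibitem{Haj} J.~H\'ajek. Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 1961.
\bibitem{MM} L.~Meng and N.~Masuda. Analysis of node2vec random walks on networks. \emph{Proc. R. Soc. A} 476, 2020.
\bibitem{Sab} C.~Sabot. Random Dirichlet environment viewed from the particle in dimension $d\ge3$. \emph{Ann. Probab.} 41, 2013.
\bibitem{SS} L.~Schroeder and C.~Stegehuis. Stationary distribution of node2vec random walks on household models. arXiv:2502.19039, 2025.
\end{thebibliography}
\end{document}
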